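# On the Implicit Bias and the Speed Limit of Normalized Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, normalizing the gradient greatly speeds up convergence to the max-margin classifier. Taheri and Thrampoulidis brought this idea to networks by normalizing a gradient tracker. We determine how fast their method, FDLR, can be run without losing its implicit bias. On every connected network with a positive definite mixing matrix, the critical constant step-size is $\tilde\Theta(1/H)$, where $H$ is the hitting time of the associated random walk. Below it, every agent maximizes the margin at rate $\tilde O(1/(\gamma\eta T))$ on every separable dataset. Above it, there is a dataset on which no agent converges to the max-margin direction. On a broad class of overparameterized datasets, we also show that no momentum schedule with non-decaying step-sizes improves the rate $1/T$. These limits come from the subtraction in the tracker. Replacing it with a discount gives a method that keeps the max-margin bias for every constant step-size, even on directed and time-varying networks, and needs no knowledge of the network or the margin.

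## 1 INTRODUCTION

### 1.1 Motivation

Consider $N$ agents that share signed samples $x_i=y_i\cdot(\text{feature vector})$, $i\in[n]$. Agent $\ell$ holds a nonempty index set $\mathcal S_\ell$, and together they minimize

$$\hat F(w)=\frac1N\sum_{\ell=1}^N\hat F_\ell(w),\qquad \hat F_\ell(w)=\frac Nn\sum_{i\in\mathcal S_\ell}f(\langle w,x_i\rangle).$$

For separable data, Taheri and Thrampoulidis [1] bounded the test loss of decentralized gradient descent by $\tilde O(\frac1{\eta T}+\frac1n+\eta^2)$. This reaches the centralized level $1/n$ after about $n^{3/2}$ rounds. To go faster they proposed Fast Distributed Logistic Regression (FDLR) and a variant with Nesterov momentum.

Stack the local models $w_\ell^{(t)}$ as the rows of $W^{(t)}$, and the vectors $-\nabla\hat F_\ell(w_\ell^{(t)})$ as the rows of $G^{(t)}$. With a mixing matrix $A$, their methods read

$$V^{(t+1)}=AV^{(t)}+G^{(t+1)}-G^{(t)},\tag{1}$$

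$$Z^{(t+1)}=\beta_t(Z^{(t)}+D^{(t)}),\qquad W^{(t+1)}=A\big(W^{(t)}+\eta_t(Z^{(t+1)}+D^{(t)})\big).\tag{2}$$

The rows of $D^{(t)}$ are $d_\ell^{(t)}=v_\ell^{(t)}/\|v_\ell^{(t)}\|$, with $0/0=0$. We use the standard initialization $W^{(0)}=Z^{(0)}=0$ and $V^{(0)}=G^{(0)}$. Plain FDLR has $\beta_t=0$.

The experiments in [1] show very large speed-ups, using constant step-sizes. The only theory is [1, Theorem 7], which states convergence in direction for $\eta_t=O(1/\sqrt t)$, without a rate. Its argument passes from $\|v_\ell^{(t)}-\bar v^{(t)}\|\to0$ to agreement of the normalized vectors. That step needs a further estimate, because the gradient itself tends to zero.

This is the central difficulty. Normalization is meant to make the loss decay exponentially, so the tracker must follow a signal that may vanish faster than the network forgets old gradients. We ask when the resulting method still finds the max-margin classifier, and how fast.

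**Contributions.** In Section 2.1 we prove finite-time margin and loss bounds for the last iterate of every agent. They cover constant steps and constant momentum, and they include a proof of the statement in [1]. In Section 2.2 we show that our step-size condition is necessary on every network, up to logarithmic factors. The threshold is set by the hitting time, so it is about $1/N$ even on expanders. In Section 2.3 we show that momentum does not deliver the acceleration known from centralized learning. In Section 2.4 we change one line of FDLR, which removes the step-size restriction, and we derive test-loss bounds.

### 1.2 Further related works

**Decentralized learning.** Gradient tracking is well understood for strongly convex objectives [2, 3], and its normalized form has been analyzed for finding stationary points [4]. These results do not identify the direction in which the iterates diverge. It is known that consensus limits the linear rate of such methods in the strongly convex case [5]. In our setting the loss *can* decay faster than consensus, and the price is the implicit bias. Graph quantities finer than the spectral gap appear in [6, 7] for decentralized SGD. On separable data, [8, 9] study unnormalized Local GD with a server. We know of no earlier margin rate or step-size threshold for FDLR.

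**Implicit bias of GD.** Gradient descent maximizes the margin at rate $1/\log T$ [10]. Normalization improves this to $\tilde O(1/\sqrt T)$ [11] and $O(1/T)$ [12], and momentum to $\tilde O(1/T^2)$ [13]. The matrix-vector complexity of the problem is studied in [14]. A network can emulate a centralized gradient method by averaging to high precision between steps. Our subject is methods that mix once per step.

**Techniques.** Our key lemma combines the subgradient view of the normalized perceptron [15] with the suffix-averaging argument of Shamir and Zhang [16]. The analysis of the tracker uses the classical last-exit decomposition of a reversible chain [17]. The sign change behind the threshold is a discrete form of the anti-maximum principle [18].

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. We set $L=I-A$ and $J=\mathbf 1\mathbf 1^\top/N$. The vectors $e_\ell$ form the standard basis of $\mathbb R^N$, bars denote averages over agents, and $\ell(i)$ is the owner of sample $i$. Finally, $S_T=\sum_{t<T}\eta_t$, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

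## 2 MAIN RESULTS

**Assumption 1 (Mixing matrix).** We have $N\ge2$, and $A$ is symmetric, stochastic, irreducible and positive definite. Its second largest eigenvalue is $\lambda_2$.

Positive definiteness can always be arranged by using $(2I+A)/3$.

**Assumption 2 (Data and loss).** The loss is $f(m)=e^{-m}$ or $f(m)=\log(1+e^{-m})$, and $\|x_i\|\le1$. With $M(w)=\min_i\langle w,x_i\rangle$, the margin $\gamma=\max_{\|w\|=1}M(w)$ is positive.

Both assumptions are in force unless we say otherwise. Let $u$ be the max-margin direction. Then $\gamma u=\sum_i\alpha_ix_i$ is the shortest point in the convex hull of the data, and we call the convex weights $\alpha_i$ dual coefficients. In particular $M(w)\le\gamma\langle w,u\rangle$, so

$$\operatorname{gap}(w):=\gamma-\frac{M(w)}{\|w\|}\ \ge\ \frac\gamma2\Big\|\frac w{\|w\|}-u\Big\|^2 .$$

Put $\phi=-f'$ and $a_i^{(t)}=\phi(\langle w^{(t)}_{\ell(i)},x_i\rangle)$. The negative gradient gives sample $i$ the weight $a_i^{(t)}$. Our first result says that an agent does not need an accurate gradient. It needs only *positive* weights that are correct up to a bounded factor, and it pays the logarithm of that factor.

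**Lemma 1 (Key lemma).** *Let $B>0$. For $t_0\le t<T$, suppose that $\eta_t\le B$ and that each $d_k^{(t)}$ is the unit vector along $\sum_ic_{ki}^{(t)}x_i$, where*

$$e^{-B}a_i^{(t)}\le c_{ki}^{(t)}\le e^{B}a_i^{(t)}.$$

*Suppose also that $\|w_\ell^{(t)}-y^{(t)}\|\le B$ for all $\ell$ and $t_0\le t\le T$. Here $y^{(t_0)}=0$, and $y^{(t+1)}-y^{(t)}$ is $\eta_t$ times a convex combination of the $d_k^{(t)}$. Set*

$$\Lambda=6B+\log(2n),\qquad S=S_T-S_{t_0},\qquad \mathcal E=\frac\Lambda S\Big(4+\log\frac S\Lambda\Big).$$

*If $S\ge\Lambda$ and $\mathcal E\le\gamma^2/2$, then every agent has $\operatorname{gap}(w_\ell^{(T)})\le2\mathcal E/\gamma$ and $\hat F(w_\ell^{(T)})\le e^{-\gamma^2S/2}$.*

The proof is in Appendix A.

### 2.1 Convergence of FDLR

Let $A_{-\ell}$ be $A$ with row and column $\ell$ deleted, and define

$$\theta=\max_\ell\lambda_{\max}(A_{-\ell}),\qquad H=\frac1{1-\theta},\qquad\kappa=\log\frac1\theta,\qquad\chi=1+\sum_{j\ge1}\|A^jL\|_\infty .$$

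Up to a factor of two, $H$ is the largest expected time for the random walk with a uniform start to hit a given agent. Moreover $1/H\le\kappa\le1.4/H$ and $\chi=O(\log^3H)$. These facts are proved in Proposition 9.

**Theorem 2 (Margin maximization by FDLR).** *There is a universal constant $C$ such that the following hold for every agent.*

*(i) Let $\beta_t=0$ and $\eta_t\le\kappa/(2\chi)$, and put $\Lambda=\log(nH)$. Then*

$$\operatorname{gap}(w_\ell^{(T)})\le\frac{C\Lambda\log(S_T/\Lambda)}{\gamma S_T},\quad \hat F(w_\ell^{(T)})\le e^{-\gamma^2S_T/4}\qquad\text{whenever }S_T\ge\frac{C\Lambda}{\gamma^2}\log\frac2\gamma.\tag{3}$$

*(ii) Let $\eta_t=\eta$ and $\beta_t=\beta\in[0,1)$, with $h:=\eta/(1-\beta)\le\kappa/(2\chi)$. Then (3) holds with $hT$ in place of $S_T$ and $\Lambda=\log(nH)+h/(1-\beta)$.*

*(iii) Let $\beta_t=0$, $\limsup\eta_t<\kappa/\chi$ and $S_T\to\infty$. Then $\operatorname{gap}(w_\ell^{(T)})=O(\log S_T/S_T)$, with a constant that may depend on the run.*

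The proof is in Appendix B.

**Remark 1 (Constant steps).** The step-size condition does not involve the data, the margin or the partition among agents. A constant step leaves no error floor. Part (iii) covers $\eta_t=\eta/\sqrt{t+1}$ for every $\eta>0$, and so proves the statement of [1] with rate $\log T/\sqrt T$.

### 2.2 The critical step-size

**Theorem 3 (Failure above the threshold).** *For every $A$, either loss and every constant step-size $\eta>\kappa$, there is a separable dataset in $\mathbb R^2$, with one sample per agent, on which plain FDLR satisfies*

$$\liminf_{t\to\infty}\operatorname{gap}(w_\ell^{(t)})>0\qquad\text{for all }\ell .$$

The proof is in Appendix C. Let $\eta_c(A)$ be the supremum of the constant step-sizes for which FDLR maximizes the margin on all separable datasets. Theorems 2 and 3 give

$$\kappa/\chi\le\eta_c(A)\le\kappa,\qquad\text{and hence}\qquad\eta_c(A)=\tilde\Theta(1/H).$$

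**Remark 2 (The spectral gap does not decide).** We always have $H\ge N$. For $A=\lambda I+(1-\lambda)J$ one computes $\theta=1-(1-\lambda)/N$ and $\chi\le1+2\lambda$. As $\lambda\to0$ the averaging becomes exact, and our two bounds meet at $\eta_c\to\log\frac N{N-1}$. Centralized normalized GD, by contrast, maximizes the margin for every constant step, by Lemma 1 with a single agent.

**Remark 3 (The best rate).** The step $\eta=\kappa/(2\chi)$ gives the rate $\tilde O(H/(\gamma T))$, and no constant step improves the order $H/T$. For $\eta>\kappa$ this follows from Theorem 3.

For $\eta\le\kappa$, give every agent two copies of $(\frac12,\frac12)$ and one of $(\frac12,-\frac12)$. All agents then hold the same vector $(w_1,w_2)$, whose gap is at least $|w_2|/(2\eta t)$. While $|w_2|\le\frac12$, the two copies outweigh the third sample by a factor of at least $2e^{-1/2}>1$, so $w_2$ increases by at least a fixed amount. Thus $|w_2|>\frac12$ infinitely often, and $\limsup t\cdot\operatorname{gap}\ge H/6$.

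**Remark 4 (Size of the error).** The dataset in Theorem 3 is finely tuned, and its limiting error is small. For large steps the failure can be both robust and severe. Appendix C.2 gives an open set of datasets on which the loss decays exponentially while FDLR heads in a direction almost orthogonal to $u$.

### 2.3 On the limits of momentum

The next result applies to every overparameterized dataset that meets its hypotheses. The schedules may even depend on the data. Let

$$\operatorname{err}_t=\max_\ell\big\|w_\ell^{(t)}/\|w_\ell^{(t)}\|-u\big\| .$$

**Theorem 4 (Speed limits).** *Let $x_1,\dots,x_n$ be linearly independent, and run (1)–(2) with any $\eta_t>0$ and $\beta_t\in[0,1]$.*

*(i) Suppose that no coordinate vanishes on the whole $\lambda_2$-eigenspace of $A$. If $\operatorname{err}_t\to0$, then*

$$\limsup_{t\to\infty}\ \max_\ell\hat F(w_\ell^{(t)})^{1/t}\ge\lambda_2 .$$

*(ii) Suppose that every agent holds a sample with $\alpha_i>0$, and that $\sup_{s\le t}\eta_s/\eta_t<\infty$. Then, for every $A$,*

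$$\limsup_{t\to\infty}\ t\cdot\operatorname{err}_t>0 .$$

The proof is in Appendix D. The condition in (i) holds for every vertex-transitive mixing matrix. The step-size condition in (ii) holds for constant and for nondecreasing steps.

**Remark 5 (No acceleration).** Suppose that all $\alpha_i$ are positive, as happens for nearly orthonormal data. For $w$ in the span of the data and near the direction $u$, the gap is then comparable to the directional error. The centralized momentum method of [13] therefore achieves $\tilde O(1/t^2)$ in both measures. By (ii), the local models of FDLR cannot achieve even $o(1/t)$, under the schedule $\beta_t=t/(t+1)$ or any other. By (i), a schedule that drives the loss down at an exponential rate faster than $\lambda_2^t$ loses the max-margin direction.

### 2.4 An improved algorithm for decentralized learning with separable data

The subtraction in (1) makes the average tracker exact, but it allows negative weights. Lemma 1 suggests giving up exactness and keeping positivity.

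**Algorithm 1 (Discounted FDLR).** Start from $W^{(0)}=0$ and $V^{(0)}=G^{(0)}$, and iterate

$$W^{(t+1)}=A_t\big(W^{(t)}+\eta_tD^{(t)}\big),\qquad V^{(t+1)}=\tfrac12e^{-\eta_t}A_tV^{(t)}+G^{(t+1)} .$$

The communication cost equals that of FDLR. Mixing a running sum of gradients is familiar from dual averaging and decentralized momentum [19, 20]. What matters here is the discount, which makes old gradients fade faster than the loss can decay. Assumption 1 can now be replaced by the following.

**Assumption 3 (Directed, time-varying networks).** Each $A_t$ is row-stochastic. Every product $A_{t+\tau-1}\cdots A_t$ is entrywise at least $\frac12\mathbf 1\pi^\top$, for some probability vector $\pi$ that may depend on $t$ and has entries at least $\pi_0>0$.

For a fixed $A$ under Assumption 1, we take $\pi_0=1/N$ and let $\tau$ be the least integer with $A^\tau\ge J/2$ entrywise. This is a mixing time.

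**Theorem 5 (Arbitrary step-sizes).** *Under Assumptions 2 and 3, Algorithm 1 with any positive step-sizes satisfies (3) with*

$$\Lambda=\tau\Big(1+\max_{t<T}\eta_t\Big)+\log\frac n{\pi_0}.$$

The proof is in Appendix E.

**Remark 6 (Comparison with FDLR).** The untuned choice $\eta_t=1$ gives the margin rate $\tilde O(\tau/(\gamma T))$. On expanders, $\tau=O(\log N)$ while $H\ge N$. The choice $\eta_t=t+1$ keeps this rate and eventually gives $\hat F\le e^{-\gamma^2T^2/8}$. Theorem 4(i) rules out that combination for FDLR.

**Corollary 6 (Test loss).** *Let the samples be i.i.d. from a distribution on the unit ball that is separable with margin $\gamma_0$. Run FDLR with $\eta=\kappa/(2\chi)$ for $\tilde O(H/\gamma_0^2)$ rounds, or Algorithm 1 with $\eta=1$ for $\tilde O(\tau/\gamma_0^2)$ rounds. Rescale each local model to norm $R=2\log n/\gamma_0$. With probability $1-\delta$, at that time and all later times, every rescaled model has logistic test loss*

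$$O\Big(\frac{\log^2n\,(\log^3n+\log(1/\delta))}{\gamma_0^2\,n}\Big).$$

*Proof.* By (3), all normalized margins are at least $\gamma_0/2$, so the rescaled models have training loss at most $1/n$. By [21, Theorem 1], with probability $1-\delta$ every $\|w\|\le R$ has logistic test loss at most twice its training loss plus $O\big((R^2\log^3n+(1+R)\log(1/\delta))/n\big)$. ∎

The number of rounds thus depends on $n$ only logarithmically.

## 3 CONCLUSIONS

Normalized gradient tracking keeps the max-margin bias as long as the tracker gives the samples positive weights of the right order. The hitting time of the network determines the largest constant step for which this is guaranteed. Momentum does not lift the resulting rate $1/T$, while a discounted tracker removes the step-size restriction altogether. Two questions remain open. One is whether the factor $\chi$ between our bounds on $\eta_c$ can be removed. The other is whether the threshold is larger for almost every dataset than it is in the worst case.

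## APPENDIX

Appendix A proves the key lemma. Appendices B–E contain the proofs for Sections 2.1–2.4. Appendix F collects facts about the network.

**Notation and basic identities.** The factor $N/n$ in $G^{(t)}$ does not affect $D^{(t)}$, so we drop it. Put $K_0=I$ and $K_j=-LA^{j-1}$ for $j\ge1$. Unrolling (1) gives $v_k^{(t)}=\sum_ic_{ki}^{(t)}x_i$, where

$$c_{\cdot i}^{(t)}=\sum_{j=0}^ta_i^{(t-j)}K_je_{\ell(i)},\qquad \sum_kc_{ki}^{(t)}=a_i^{(t)}.\tag{4}$$

Write $Y^{(t)}=Z^{(t+1)}+D^{(t)}$ and $U^{(t)}=\eta_tY^{(t)}$. Since $W^{(t)}=\sum_{s<t}A^{t-s}U^{(s)}$,

$$W^{(t+1)}-W^{(t)}=AU^{(t)}-\sum_{j=1}^tA^jLU^{(t-j)}.\tag{5}$$

Multiplying by a stochastic matrix does not increase the diameter of the set of rows, and multiplying by $A^\tau$ at least halves it. So if the rows of all $U^{(s)}$ applied so far have norm at most $h$, then

$$\|w_\ell^{(t+1)}-w_\ell^{(t)}\|\le\chi h,\qquad\|w_k^{(t)}-w_\ell^{(t)}\|\le4\tau h.\tag{6}$$

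For both losses, $\log\phi$ is 1-Lipschitz and $\frac12e^{-\max(m,0)}\le\phi(m)\le f(m)\le e^{-m}$.

### A Proof of Lemma 1

Let $\mathcal C$ be the convex hull of the data, and let $M^+=\max(M,0)$. Every $p\in\mathcal C$ satisfies $\langle p,u\rangle\ge\gamma$ and $\|p-\gamma u\|\le\|p\|\le1$.

**Each step uses nearly worst samples.** Write $d_k^{(t)}=p_k/\|p_k\|$, where $p_k=\sum_i\pi_ix_i$ and $\pi$ is the probability vector proportional to $c_{k\cdot}^{(t)}$. A point $y$ on the segment $[y^{(t)},y^{(t+1)}]$ is within $2B$ of every $w_\ell^{(t)}$. Comparing sample $i$ with a sample that attains $M(y)$ gives

$$\pi_i\le2e^{6B}\exp\big(M^+(y)-\langle y,x_i\rangle\big).$$

Take logarithms and average with respect to $\pi$, whose entropy is at most $\log n$. This yields $\langle y,p_k\rangle\le M^+(y)+\Lambda$.

Each increment of $y^{(t)}$ is a convex combination of the $p_k$, multiplied by a number at least $\eta_t$. So the polygonal path can be parametrized as $y(s)$, $0\le s\le S'$, with $S'\ge S$ and

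$$y(0)=0,\qquad \dot y(s)\in\mathcal C,\qquad\langle y(s),\dot y(s)\rangle\le M^+(y(s))+\Lambda .$$

Since $\mathcal E$ decreases in $S$, we may replace $S$ by $S'$. Note that $S\ge8\Lambda/\gamma^2$ and $\langle y(s),u\rangle\ge\gamma s$.

**An averaged bound.** Let

$$g(s)=\gamma\langle y(s),u\rangle-M^+(y(s))\ge0 .$$

It is the minimum of $\gamma\langle y,u\rangle$ and $\max_i\langle y,\gamma u-x_i\rangle$, so it is 1-Lipschitz. Fix $s_0$ with $M(y(s_0))\ge0$, and put $r(s)=y(s)-y(s_0)-\gamma(s-s_0)u$. For $s\ge s_0$, using $\langle u,\dot y-\gamma u\rangle\ge0$,

$$\frac12\frac{d}{ds}\|r\|^2\le\langle y(s)-y(s_0),\dot y-\gamma u\rangle\le\Lambda-g(s)+g(s_0).\tag{7}$$

The choice $s_0=0$ gives

$$\tfrac12\|y(S)-\gamma Su\|^2+\int_0^Sg\le\Lambda S.\tag{8}$$

**The last iterate.** Let $\bar g(s)=\frac1{S-s}\int_s^Sg$. By (8), $\bar g(S/2)\le2\Lambda$. Take $s\ge S/2$. If $M(y(s))\ge0$, then (7) gives $\bar g(s)\le g(s)+\Lambda$. Otherwise $g(s)\ge\gamma^2S/2$. Hence, as long as $\bar g(s)\le\gamma^2S/2$,

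$$\bar g'(s)=\frac{\bar g(s)-g(s)}{S-s}\le\frac\Lambda{S-s}.$$

On $[S/2,S-\Lambda]$ this gives $\bar g\le\Lambda(2+\log\frac S{2\Lambda})<\gamma^2S/2$, so the proviso never fails. By the Lipschitz property,

$$g(S)\le\bar g(S-\Lambda)+\Lambda/2\le\Lambda\big(2+\log(S/\Lambda)\big)<\gamma^2S .$$

Therefore $y=y(S)$ has $M(y)=\gamma\langle y,u\rangle-g(S)>0$. By (8),

$$\|y\|-\langle y,u\rangle\le\frac{\|y-\gamma Su\|^2}{2\langle y,u\rangle}\le\frac\Lambda\gamma .$$

Any $w$ within $B\le\Lambda/6$ of $y$ thus satisfies $\gamma\|w\|-M(w)\le\mathcal ES$, $\|w\|\ge\gamma S/2$ and $M(w)\ge\gamma^2S/2$. Both claims follow, since $\hat F(w)\le e^{-M(w)}$. ∎

### B Proofs for Section 2.1

Fix an agent $\ell$. A column of (4) that belongs to $\ell$ solves

$$c^{(0)}=a^{(0)}e_\ell,\qquad c^{(t+1)}=Ac^{(t)}+(a^{(t+1)}-a^{(t)})e_\ell.\tag{9}$$

Let $\nu_0=e_\ell$, and let $\nu_{j+1}$ be $A\nu_j$ with its $\ell$-th entry set to zero. Put $m_j=\mathbf 1^\top\nu_j$. By induction, for any input $a$,

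$$c^{(t)}=\sum_{j=0}^tc_\ell^{(j)}\nu_{t-j},\qquad a^{(t)}=\sum_{j=0}^tc_\ell^{(j)}m_{t-j}.\tag{10}$$

Let $Q=A_{-\ell}$. Off coordinate $\ell$ we have $\nu_1=(I-Q)\mathbf 1$, so

$$m_0=1,\qquad m_j=\mathbf 1^\top Q^{j-1}(I-Q)\mathbf 1\quad(j\ge1).\tag{11}$$

Since $0\preceq Q\preceq\theta I$, we get $m_{j+1}\le\theta m_j$ for $j\ge1$. This also holds for $j=0$, because $m_1=1-A_{\ell\ell}\le1-1/N\le\theta$ by Proposition 9.

**Lemma 7 (Positivity of the tracker).** *Let $0<s<1$. Suppose that $a^{(t)}>0$ and $|\log(a^{(t+1)}/a^{(t)})|\le s\kappa$ for all $t$. Then, for all $k$ and $t\ge\tau$, the solution of (9) satisfies*

$$\frac{1-\theta^{1-s}}{2e^3N}\,a^{(t)}\le c_k^{(t)}\le a^{(t)} .$$

*Proof.* If $c_\ell^{(j)}\ge0$ for all $j\le t$, then (10) gives

$$c_\ell^{(t+1)}=a^{(t+1)}-\sum_{j\le t}c_\ell^{(j)}m_{t+1-j}\ge a^{(t+1)}-\theta a^{(t)}\ge(1-\theta^{1-s})a^{(t+1)}.$$

By induction this bound holds at all times. Hence $c^{(t)}\ge0$, and the upper bound follows because the entries sum to $a^{(t)}$.

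Applying (10) to $a\equiv1$ gives $\sum_{j\le\tau}\nu_j\ge A^\tau e_\ell\ge\mathbf 1/(2N)$. Also $a^{(j)}\ge e^{-3}a^{(t)}$ for $t-\tau\le j\le t$, since $\kappa\tau\le3$. Keeping only these terms in (10) gives the lower bound. ∎

**Proof of Theorem 2.** (i) By (6), each local model moves by at most $\kappa/2$ per round. So Lemma 7 applies to every sample with $s=\frac12$, and $1-\sqrt\theta\ge1/(2H)$.

Take $t_0=\tau$ and $y^{(t)}=\bar w^{(t)}-\bar w^{(\tau)}$. Its increments are $\eta_t\bar d^{(t)}$. Since $\tau\max_t\eta_t\le2$, (6) gives $\|w_\ell^{(t)}-y^{(t)}\|\le10$. As $N\le H$, Lemma 1 applies with $B=O(\log H)$ and $S\ge S_T-2$. This is (3).

(ii) The rows of $Z^{(t)}$ have norm at most $\beta/(1-\beta)$, so those of $U^{(t)}$ have norm at most $h$. Thus (6) and Lemma 7 apply as before. By (2), the sequence $\bar w^{(t)}+h\beta\bar z^{(t)}$ has increments $h\bar d^{(t)}$. Subtract its value at time $\tau$ to obtain $y^{(t)}$. Lemma 1 then applies with steps $h$ and $B=O(\log H+h/(1-\beta))$.

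(iii) By (5), there are $s<1$ and $t_1$ such that all local models move by at most $s\kappa$ per round from time $t_1$ on. In particular $a_i^{(t)}\ge\text{const}\cdot\theta^{st}$.

Each column of (4) is the solution of (9) restarted at $t_1$, plus $A^{t-t_1}$ applied to a vector with zero sum. The second part is $O(\lambda_2^t)=o(a_i^{(t)})$. By Lemma 7, from some time $t_0$ on, $c_{ki}^{(t)}/a_i^{(t)}$ lies between two positive constants. The steps are bounded, so Lemma 1 applies to $y^{(t)}=\bar w^{(t)}-\bar w^{(t_0)}$ with a value of $B$ independent of $T$. ∎

### C Proofs for Section 2.2

#### C.1 Proof of Theorem 3

When a sample's weight decays like $\theta^t$, it cancels out of its owner's tracker. We hold the dynamics at this cancellation forever. Normalization then amplifies a sample that is not a support vector.

Step-size $\eta$ on data $x_i$ is equivalent to step-size 1 on data $\eta x_i$. So we take unit steps and construct points of norm at most $\eta$. Let agent 1 attain the maximum that defines $\theta$. Give it $x=(\gamma,0)$, and give every other agent $x'=(\gamma',\delta)$, where $\kappa<\gamma<\gamma'<\eta$ and $\delta>0$ is small. The max-margin direction is $u=(1,0)$.

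Index samples by their owners, put $q=e^{-\gamma}$ and $q'=e^{-\gamma'}$, and write

$$v_k^{(t)}=c_k^{(t)}x+b_k^{(t)}x'=\big(r_k^{(t)},\ \delta b_k^{(t)}\big),\qquad r_k^{(t)}=\gamma c_k^{(t)}+\gamma'b_k^{(t)} .$$

**Step 1: Response to a geometric input.** For $\lambda_2<z<1$ let

$$R(z)=\sum_{j\ge0}z^{-j}K_j=(1-z)(A-zI)^{-1}.$$

This matrix is symmetric and $R(z)\mathbf 1=\mathbf 1$. By Proposition 9, $\theta>\lambda_2$ and $A_{-1}$ has a positive eigenvector $\psi$ for $\theta$. Extend it by $\psi_1=0$. Then $(A-\theta I)\psi$ is a positive multiple of $e_1$. Therefore

$$R_{11}(\theta)=0,\qquad R_{k1}(\theta)>0\ \ (k\ne1),\qquad R_{11}'(\theta)=(1-\theta)\|(A-\theta I)^{-1}e_1\|^2>0 .$$

By (11), we also have $m_j=\Theta(\theta^j)$ for $\ell=1$.

**Step 2: The straight run.** Fix $\rho$ with $\max(\lambda_2,\theta^2)<\rho<\theta$. Hats denote the quantities obtained when all agents follow $w_k^{(t)}=tu$. Since $\phi(\gamma t)=q^t+O(\theta^{2t})$, (4) gives

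$$\hat c_k^{(t)}=R_{k1}(q)q^t+O(\rho^t),\qquad\hat b_k^{(t)}=(1-R_{k1}(q'))q'^t+O(\rho^t),\tag{12}$$

uniformly for $\gamma\le\gamma'$ in a small interval $[\kappa,\kappa']$ with $e^{-\kappa'}>\rho$.

For $k\ne1$, the main term of $\hat r_k^{(t)}/q^t$ is affine in $(q'/q)^t\in[0,1]$. Its end values are close to $\kappa R_{k1}(\theta)$ and $\kappa$, both positive. So there is a $t_1$, uniform over the interval, such that for $t\ge t_1$ we have $\hat r_k^{(t)}>0$ for $k\neq1$, and the error term in $\hat r_1^{(t)}$ is at most $\kappa q'^t/4$.

At $\gamma=\gamma'=\kappa$ we have $\hat r_k^{(t)}=\kappa\phi(\kappa t)>0$. We can therefore fix $\gamma'>\kappa$ so close to $\kappa$ that:

- $\hat r_k^{(t)}>0$ for all $k$, all $t<t_1$ and all $\gamma\in[\kappa,\gamma']$;
- $R_{1k}(q')>0$ for all $k\ne1$;
- $C_0:=\gamma'(1-R_{11}(q'))\ge\kappa/2$.

Put $C_1=\kappa\theta R_{11}'(\theta)$, and choose $\mu_1,\mu_2$ with

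$$0<\mu_1C_1<C_0<\mu_2C_1<C_0\theta/q' .$$

For a large integer $t_0$, set

$$\varepsilon=(q'/\theta)^{t_0},\qquad\gamma=\kappa+\mu\varepsilon,\qquad\mu\in[\mu_1,\mu_2].$$

From now on, asymptotic notation refers to $t_0\to\infty$ and is uniform in $\mu$ and in time. The symbol $\Theta$ denotes a positive quantity. For $t\le t_0$, (12) gives

$$\hat r_1^{(t)}/q'^t=C_0-(\mu C_1+o(1))(q'/\theta)^{t_0-t}+O\big((\rho/q')^t\big).$$

For $t\le t_0/2$ the middle term is $o(1)$, and for $t>t_0/2$ the last term is. Hence $\hat r_1^{(t)}>0$ for all $t<t_0$, while $\hat r_1^{(t_0)}$ is positive at $\mu_1$ and negative at $\mu_2$. With $\delta=0$, FDLR thus coincides with the straight run up to time $t_0$.

Let $\sigma_t=1-\langle d_1^{(t)},u\rangle$. By continuity and compactness, we can choose $0<\delta\le\varepsilon^2$ such that the following hold.

- For all $\mu$ and up to time $t_0$, the values $a,b,c$ are within $\varepsilon^2\theta^{t_0}$ of the straight run.
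- For all $\mu$ and up to time $t_0$, all directions except $d_1^{(t_0)}$ are within $\varepsilon^2$ of $u$.
- We have $\sigma_{t_0}<\varepsilon^{3/2}$ at $\mu_1$ and $\sigma_{t_0}>1$ at $\mu_2$.

Since $b_1^{(t_0)}=\Theta(\varepsilon\theta^{t_0})$ is nonzero, $\sigma_{t_0}$ is continuous in $\mu$.

**Step 3: Staying at the cancellation.** For $t\ge t_0$, call $\mu$ *$t$-admissible* if $\sigma_s\in[\varepsilon^{3/2},\varepsilon^{1/2}]$ for all $t_0\le s\le t$. We claim that for such $\mu$:

- (a) $b_1^{(t+1)}>0$, and $\|d_k^{(t+1)}-u\|\le\varepsilon^2$ for $k\ne1$;
- (b) if $\sigma_t=\varepsilon^{3/2}$, then $\sigma_{t+1}>1$;
- (c) if $\sigma_t=\varepsilon^{1/2}$, then $\sigma_{t+1}<\varepsilon^{3/2}$.

*Proof of (a).* By induction, all directions up to time $t$ equal $u+o(1)$. By (5), so do all increments of the local models. Thus for $t_0/2\le s\le t$, the ratio $a_k^{(s+1)}/a_k^{(s)}$ is $\theta+o(1)$ if $k=1$ and $q'+o(1)$ otherwise. It exceeds $\rho$ for all $s\le t$.

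Since $\sum_j\rho^{-j}\|K_j\|<\infty$, dominated convergence in (4) gives, for $t_0\le s\le t+1$,

$$c_k^{(s)}=(R_{k1}(\theta)+o(1))\,a_1^{(s)},\qquad b_k^{(s)}=\sum_{j\ne1}(R_{kj}(q')+o(1))\,a_j^{(s)} .$$

Hence $b_1^{(s)}>0$, with consecutive ratios $q'+o(1)$. Moreover $|b_k^{(s)}|=O(\varepsilon a_1^{(s)})$, while $c_k^{(s)}=\Theta(a_1^{(s)})$ for $k\ne1$. So $\|d_k^{(t+1)}-u\|=O(\delta\varepsilon)$ for $k\neq1$, which proves (a).

*Proof of (b) and (c).* Admissibility gives $|r_1^{(s)}|\le\delta\varepsilon^{-3/4}b_1^{(s)}=o(b_1^{(s)})$ for $t_0\le s\le t$. Let $\xi_j=c_1^{(j)}-\hat c_1^{(j)}$ and $\xi_{-1}=0$. Applying (10) to both runs, for $t_0\le s\le t$,

$$a_1^{(s+1)}-qa_1^{(s)}=O(\theta^{2s})+\sum_{j=0}^{s+1}(\xi_j-q\xi_{j-1})\,m_{s+1-j}.$$

The terms with $j\le t_0$ total $O(\varepsilon^2\theta^s)$. For $j>t_0$, (12) gives

$$\gamma(\xi_j-q\xi_{j-1})=r_1^{(j)}+\big(\gamma'(\theta-q')+o(1)\big)b_1^{(j-1)}+O(\rho^j).$$

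The $b_1$ terms are positive, start at $\Theta(\varepsilon\theta^{t_0})$, and decay with ratio $q'+o(1)<\theta$. They therefore contribute $\Theta(\varepsilon\theta^s)$, and they absorb $r_1^{(j)}$ for $j\le s$. The other errors are $o(\varepsilon\theta^s)$, because $\theta^2<\rho<q'$. Thus

$$a_1^{(s+1)}-qa_1^{(s)}=r_1^{(s+1)}/\gamma+\Theta(\varepsilon\theta^s).\tag{13}$$

For $s<t$ the whole right side is $\Theta(\varepsilon\theta^s)$. Since $1-q/\theta=\Theta(\varepsilon)$ and $a_1^{(t_0)}=\Theta(\theta^{t_0})$, solving this recursion gives $a_1^{(t)}=\Theta(\theta^t)$, which is $o(\varepsilon)$.

Let $\Delta=1-\langle w_1^{(t+1)}-w_1^{(t)},u\rangle$. For either loss, $a_1^{(t+1)}=qe^{\gamma\Delta}(1+o(\varepsilon))a_1^{(t)}$. So (13) at $s=t$ becomes

$$r_1^{(t+1)}=\gamma q\,a_1^{(t)}\big(e^{\gamma\Delta}-1-\Theta(\varepsilon)\big).\tag{14}$$

By (5) and (a),

$$\Delta=A_{11}\sigma_t-\sum_{j=1}^t(A^jL)_{11}\sigma_{t-j}+O(\varepsilon^2).$$

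The coefficients $(A^jL)_{11}$ are nonnegative and sum to at most $A_{11}-1/N$.

If $\sigma_t=\varepsilon^{3/2}$, then $\Delta\le o(\varepsilon)$. So (14) is negative, which gives (b).

If $\sigma_t=\varepsilon^{1/2}$, then $\sigma_t$ is at least as large as all earlier values, and $\Delta\ge\varepsilon^{1/2}/N-O(\varepsilon^2)$. So (14) exceeds $b_1^{(t+1)}=O(\varepsilon\theta^t)$. This gives $\sigma_{t+1}\le\delta^2$ and proves (c).

**Step 4: Nested intervals.** By Step 2, there is a closed interval $I_{t_0}$ that $\sigma_{t_0}$ maps onto $[\varepsilon^{3/2},\varepsilon^{1/2}]$. Suppose that $I_t$ consists of $t$-admissible values and that $\sigma_t$ maps it onto this band. By (a), no tracker vanishes up to time $t+1$, so $\sigma_{t+1}$ is continuous on $I_t$. By (b) and (c), it takes values on both sides of the band. Hence it maps some closed interval $I_{t+1}\subseteq I_t$ onto the band.

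Choose $\mu\in\bigcap_tI_t$. For all $t\ge t_0$, the second coordinate of $d_1^{(t)}$ is $\sqrt{\sigma_t(2-\sigma_t)}\ge\varepsilon^{3/4}$. Those of the other agents are at least $-\varepsilon^2$. So the second coordinate of $\bar w^{(t)}$ grows linearly, while $\|\bar w^{(t)}\|\le t$. By (6), the angle between each $w_\ell^{(t)}$ and $u$ is eventually bounded away from zero, and so is its gap. ∎

#### C.2 The example in Remark 4

Let $N=3$ and $A=\frac1{10}I+\frac9{10}J$, and fix a small $\gamma>0$. Agent 1 holds $x_1=(2\gamma,\frac12)$, and the others hold $x_2=(\gamma,0)$. Then $u=(1,0)$. Let $p$ be the unit vector along $x_1-x_2$. The vectors $x_1,x_2,p$ have positive pairwise inner products.

For $t\ge1$, the initial gradient contributes a fixed positive multiple of $10^{-t}(-2p,p,p)$ to the three trackers. The corresponding directions are $(-p,p,p)$, and mixing turns them into $(0.2p,0.4p,0.4p)$.

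Suppose that the directions at times $1,\dots,t-1$ are close to $(-p,p,p)$. Then all margins at times $s\le t$ are at least $c\eta s$, for a constant $c>0$. By (4), the later gradients have relative size $O(\sum_{s\ge1}10^se^{-c\eta s})$ in $V^{(t)}$, which tends to zero as $\eta\to\infty$. This closes the induction for large $\eta$.

Thus, for large enough $\eta$, all agents eventually stay as close as desired to the direction $p$, whose margin is at most $2\gamma^2$. All inequalities are strict, so they survive small perturbations of the three samples.

### D Proofs for Section 2.3

For each $k$, let $\lambda_{(k)}\in(0,1)$ be the largest eigenvalue other than 1 whose spectral projector $P^{(k)}$ has a nonzero $k$-th row.

**Lemma 8 (Old gradients take over).** *Let the samples be linearly independent, and suppose that $a_i^{(t)}=O(\rho^t)$ for all $i$, with $\rho<\min_k\lambda_{(k)}$. Let $D$ be the matrix whose row $d_k$ is the unit vector along*

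$$-\sum_iP^{(k)}_{k\ell(i)}\Gamma_i^{(k)}x_i,\qquad\Gamma_i^{(k)}=\sum_{s\ge0}\lambda_{(k)}^{-s}a_i^{(s)}>0.\tag{15}$$

*Then $d_k\ne\pm u$, and $U^{(t)}=h_t(D+O(1/t))$ for some scalars $h_t>0$.*

*Proof.* Row $k$ of $P^{(k)}$ sums to zero and has a positive diagonal entry. So the coefficients in (15) have both signs. By linear independence, that vector is nonzero and not parallel to $u$.

Row $k$ of $K_j$ equals that of $-(1-\lambda_{(k)})\lambda_{(k)}^{j-1}P^{(k)}$, up to terms of smaller exponential order. By (4), $\|d_k^{(t)}-d_k\|=O(\varsigma^t)$ for some $\varsigma<1$.

By (2), $Y^{(t)}=\sum_{s\le t}\omega_{ts}D^{(s)}$ with $\omega_{ts}=\beta_s\cdots\beta_t+\mathbb 1\{s=t\}$. These weights are nondecreasing in $s$. After normalization, the $s$-th weight is therefore at most $1/(t-s+1)$. Take $h_t=\eta_t\sum_s\omega_{ts}$ and use $\sum_{s\le t}\varsigma^s/(t-s+1)=O(1/t)$. ∎

We will twice use the following observation. If $r_t>0$ and $r_{t+1}\le r_t+o((r_t+r_{t+1})/t)$, then $r_t\le t^{o(1)}$.

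#### D.1 Proof of Theorem 4(i)

Suppose that $\max_\ell\hat F(w_\ell^{(t)})=O(\rho^t)$ for some $\rho<\lambda_2$. Then the norms of the local models grow at least linearly, and $a_i^{(t)}=O(\rho^t)$. Every $\lambda_{(k)}$ equals $\lambda_2$, so Lemma 8 applies with a common projector $P$ and common numbers $\Gamma_i$.

By linear independence, there is a vector $\xi$ with $\langle\xi,x_i\rangle=1/(\Gamma_i|\mathcal S_{\ell(i)}|)$ for all $i$. Since $P\mathbf 1=0$, we have $D\xi=0$. Since $\alpha_i\ge0$, we have $\langle\xi,u\rangle>0$. Rescale so that $\langle\xi,u\rangle=1$, and put $\Pi=I-\xi u^\top$ and $r_t=\|W^{(t)}\xi\|$.

Convergence in direction gives $\|W^{(t)}\|=O(r_t)$ and $W^{(t)}\Pi=o(r_t)$. Multiply $U^{(t)}=A^{-1}W^{(t+1)}-W^{(t)}$ by $\Pi$ and use $D\Pi=D$. This gives $h_t=o(r_t+r_{t+1})$.

On the other hand, $r_{t+1}\le r_t+\|U^{(t)}\xi\|=r_t+O(h_t/t)$. Hence $r_t\le t^{o(1)}$, which contradicts linear growth. ∎

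#### D.2 Proof of Theorem 4(ii)

Suppose that $\operatorname{err}_t=o(1/t)$, and now let $\Pi=I-uu^\top$. Then

$$W^{(t)}\Pi=o(\|W^{(t)}\|/t).\tag{16}$$

**The norms cannot all grow superlinearly.** If $\min_\ell\|w_\ell^{(t)}\|/t\to\infty$, the loss decays faster than any exponential. So Lemma 8 applies, and $D\Pi\ne0$. With $r_t=\|W^{(t)}\|$, (16) gives $h_t=o((r_t+r_{t+1})/t)$. Also $r_{t+1}\le r_t+O(h_t)$, so $r_t\le t^{o(1)}$, a contradiction.

Thus $\min_\ell\|w_\ell^{(t)}\|=O(t)$ along a sequence of times $t$. All limits below are along such a sequence, with $s=t+j$ and $j\ge0$ fixed.

**The trackers become parallel to $u$.** The rows of $Y^{(s)}$ have norm at most $s+2$. The steps are bounded below, and each is at most a constant times any later one. So (6) gives $\|W^{(s)}\|+\|W^{(s+1)}\|=O(t\eta_s)$, and (16) gives

$$\|W^{(s)}\Pi\|+\|W^{(s+1)}\Pi\|=o(\eta_s).\tag{17}$$

Hence $Y^{(s)}\Pi\to0$. Eliminating $Z$ from (2) yields

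$$(1+\beta_s)D^{(s)}=\beta_sD^{(s-1)}+Y^{(s)}-\beta_sY^{(s-1)}.\tag{18}$$

Therefore $\limsup\|D^{(t+j)}\Pi\|\le2^{-j}\sqrt N$. Shift the times $t$ by an amount that grows sufficiently slowly. We may then assume, for every fixed $j$, that (17) holds and $D^{(t+j)}\Pi\to0$.

**Then the loss stops changing.** Let $\mathsf C^{(s)}=(c_{ki}^{(s)})$. It is nonzero by (4). By linear independence,

$$\mathsf C^{(s)}=\zeta^{(s)}\alpha^\top+o(\|\mathsf C^{(s)}\|)\qquad\text{for some }\zeta^{(s)}\in\mathbb R^N .$$

Entry $(k,i)$ of $\mathsf C^{(s+1)}-A\mathsf C^{(s)}$ vanishes unless $k=\ell(i)$. For each $k$, choose a sample with $\alpha_i>0$ held by another agent. This shows that

$$\zeta^{(s+1)}-A\zeta^{(s)}=o(\|\mathsf C^{(s)}\|+\|\mathsf C^{(s+1)}\|).$$

Along a further subsequence there is thus a $\zeta\ne0$ such that, for all $j$,

$$\mathsf C^{(t+j)}/\|\mathsf C^{(t)}\|\to A^j\zeta\alpha^\top,\qquad a_i^{(t+j)}/\|\mathsf C^{(t)}\|\to\alpha_i\mathbf 1^\top\zeta.\tag{19}$$

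In particular $\mathbf 1^\top\zeta\ge0$. Since $K_j\preceq0$ for $j\ge1$, (4) gives $c_{\ell(i)i}^{(t)}\le a_i^{(t)}$. Hence $\zeta_k\le\mathbf 1^\top\zeta$ for every $k$. If $\mathbf 1^\top\zeta$ were zero, this would force $\zeta=0$. So $\mathbf 1^\top\zeta>0$, and $a_i^{(s+1)}/a_i^{(s)}\to1$ whenever $\alpha_i>0$.

**The contradiction.** All margins are eventually positive, and there $(\log\phi)'\le-\frac12$. So each agent $k$ has a sample with $\langle w_k^{(s+1)}-w_k^{(s)},x_i\rangle\to0$. Together with (17) and $\langle u,x_i\rangle\ge\gamma$, this gives $w_k^{(s+1)}-w_k^{(s)}=o(\eta_s)$.

Averaging over agents shows that the mean row of $Y^{(s)}$ tends to zero. By (18), $\limsup\|\bar d^{(t+j)}\|\le2^{-j}$. But $A^j\zeta$ is entrywise positive for a large fixed $j$, and then (19) gives $\bar d^{(t+j)}\to u$. This is a contradiction. ∎

### E Proof of Theorem 5

Let $h=\max_{t<T}\eta_t$. Under Assumption 3, any $\tau$ consecutive mixing steps at least halve the diameter of the set of rows. So the second bound in (6) still holds.

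Choose any probability vector $p_T$, and define $p_t^\top=p_{t+1}^\top A_t$ backwards in time. Put $\tilde w^{(t)}=\sum_kp_{t,k}w_k^{(t)}$. Then

$$\tilde w^{(t+1)}-\tilde w^{(t)}=\eta_t\sum_kp_{t,k}d_k^{(t)},\qquad\|w_\ell^{(t)}-\tilde w^{(t)}\|\le4\tau h .$$

Consequently, for $s\le t\le T$,

$$\big|\log(a_i^{(s)}/a_i^{(t)})\big|\le S_t-S_s+8\tau h .$$

The tracker of Algorithm 1 has the nonnegative coefficients

$$c_{ki}^{(t)}=\sum_{s=0}^t2^{-(t-s)}e^{-(S_t-S_s)}\,(A_{t-1}\cdots A_s)_{k\ell(i)}\,a_i^{(s)} .$$

Summing all terms gives an upper bound. For $t\ge\tau$, the single term $s=t-\tau$ gives a lower bound:

$$2^{-\tau-1}\pi_0\,e^{-10\tau h}\,a_i^{(t)}\le c_{ki}^{(t)}\le2e^{8\tau h}a_i^{(t)} .$$

Apply Lemma 1 with $t_0=\tau$, $y^{(t)}=\tilde w^{(t)}-\tilde w^{(\tau)}$ and $B=O(\tau(1+h)+\log(1/\pi_0))$. Since $S\ge S_T-\tau h$, this gives (3). ∎

### F Auxiliary Results

Let $L^+=\sum_{j\ge0}(A^j-J)$ be the pseudoinverse of $L$. The expected time to hit $\ell$ from a uniform start is $NL^+_{\ell\ell}$ [17, Chapter 2]. Put $t_{\rm hit}=N\max_\ell L^+_{\ell\ell}$.

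**Proposition 9 (Network quantities).** *Under Assumption 1:*

1. *$A_{\ell\ell}\ge1/N$, $\ \max(N,t_{\rm hit})\le H\le2t_{\rm hit}$, $\ 1/H\le\kappa\le1.4/H$ and $\tau\le2H$.*
2. *If $\ell$ attains the maximum that defines $\theta$, then $A_{-\ell}$ is irreducible. Moreover $\theta>\lambda_2$.*
3. *$\chi=O(\log^2N\log H)$.*

*Proof.* (1) By definition, $H$ is the maximum of $\|y\|^2/y^\top Ly$ over nonzero vectors $y$ that have a zero coordinate.

Since $A-J\succeq0$, we have $A_{\ell\ell}\ge1/N$. The test vector $\mathbf 1-e_\ell$ then gives $H\ge N$. The test vector $L^+_{\ell\ell}\mathbf 1-L^+e_\ell$ gives $H\ge NL^+_{\ell\ell}$. Conversely, let $y_\ell=0$, and let $\bar y$ be the mean of $y$. By Cauchy–Schwarz, $\bar y^2\le L^+_{\ell\ell}\,y^\top Ly$. Also $\|y-\bar y\mathbf 1\|^2\le\operatorname{tr}(L^+)\,y^\top Ly$. Together these give $H\le2t_{\rm hit}$. The bounds on $\kappa=-\log(1-1/H)$ follow from $H\ge2$.

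The matrices $A^j-J$ are positive semidefinite, with diagonals that are nonincreasing in $j$. So their entries are at most $t_{\rm hit}/(N(j+1))$ in absolute value. Taking $j=\lfloor2H\rfloor$ gives $\tau\le2H$.

(2) Suppose that deleting $\ell$ disconnects the graph. Take a component with top eigenvalue $\theta$, and delete a vertex of another component instead of $\ell$. The first component stays connected to $\ell$, so by Perron–Frobenius the top eigenvalue strictly increases. This contradicts maximality.

Next let $y\perp\mathbf 1$ be an eigenvector for $\lambda_2$. The vector $y-y_\ell\mathbf 1$ vanishes at $\ell$. Its Rayleigh quotient for $A$ is at least $\lambda_2$, with equality only if $y_\ell=0$. If $\theta=\lambda_2$, then $y$ would be a top eigenvector of $A_{-\ell}$ and so have one sign. This is impossible since $y\perp\mathbf 1$.

(3) Fix $j$, $\ell$ and $\xi\in\{\pm1\}^N$, and let $g(z)=e_\ell^\top(I-zL)^{j+1}\xi$. For $z\in[0,1]$ the matrix $I-zL$ is stochastic, so $|g(z)|\le1$. For complex $|z-1|\le1$ its operator norm is at most 1, so $|g(z)|\le\sqrt N$. The Taylor coefficients of $g$ at 1 are therefore bounded by $\sqrt N$.

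Truncate the Taylor series at degree $p=\lceil\frac12\log_2N\rceil$. The resulting polynomial is bounded by 2 on $[\frac12,1]$. Markov's inequality for polynomials gives $|g'(1)|\le8p^2$, that is,

$$\|A^jL\|_\infty\le\frac{8p^2}{j+1}.$$

Sum this bound over $j\le2H\log H$. The remaining terms are at most $\sqrt N\lambda_2^j\le\sqrt Ne^{-j/H}$, and they sum to $O(1)$. ∎
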